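# The Limits of Asymptotic Refinements for Misspecification-Robust GMM Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2014) obtains an error in rejection probability (ERP) of $O(n^{-2})$ for a bootstrap $t$ test on a GMM pseudo-true value, whether or not the model is correct. With iid data, I ask how small the ERP can be among all tests, randomized ones included, that keep the local power of the $t$ test. For one-step GMM with a scalar parameter, and for linear models, it can be exactly zero at every sample size, provided the moment function and its Jacobian are bounded. For nonlinear two-step GMM this fails. If the moment function is bounded in a Hölder–Zygmund class of order $s>2$ in the parameter and the pseudo-true values are well identified, the best two-sided ERP that can be guaranteed is of order $n^{2-s}(\log n)^{1-s}$. The upper and lower bounds match up to constants if an arbitrarily small fraction of the sample may be given up, and up to an arbitrarily slowly growing factor otherwise. In the model that gives the lower bound, zero ERP is attainable under correct specification.

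## 1 Introduction

This paper studies how far asymptotic refinements for generalized method of moments (GMM) inference can be pushed when the model may be wrong. Lee (2014) bootstraps a $t$ statistic whose standard error comes from the theory of Hall and Inoue (2003). For symmetric two-sided tests, his misspecification-robust (MR) bootstrap has an ERP of $O(n^{-2})$. This is the rate that Andrews (2002) finds for the bootstrap of Hall and Horowitz (1996) in a correct model, and it is the same for one-step and two-step estimators. It describes one procedure, however, and leaves open what other procedures can do.

I compare all tests that have the local power of the MR test. Some such restriction is needed, since a test that ignores the data has no ERP. There are three results, all for iid data.

First, the ERP can sometimes be removed entirely. Suppose that the moment function and its Jacobian are bounded, and that either the estimator is one-step GMM for a scalar parameter or the model is linear. Then there is a randomized test whose size is exactly $\alpha$ at every $n$, under any degree of misspecification, and which asymptotically agrees with the MR test. If boundedness is weakened to finite moments of all orders, the ERP is smaller than every power of $1/n$. No Cramér condition is needed.

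Second, nonlinear two-step GMM faces a barrier. For each $s>2$, I construct a bounded moment function, with smoothness $s$ in a scalar parameter, for which every two-sided test with the local power of the $t$ test has worst-case ERP at least of order $n^{2-s}(\log n)^{1-s}$. Along a subsequence, the bound holds at fixed distributions. The same model admits exact tests for the one-step pseudo-true value, and for the two-step value under correct specification. The barrier is therefore produced by misspecification together with the first-step estimate in the weight matrix.

Third, this rate is attainable for every bounded moment function of smoothness $s$, in any fixed dimension, uniformly over well-identified distributions. The test gives up an arbitrarily small fraction of the sample, or else an arbitrarily slowly growing factor in the ERP. In this class, $O(n^{-2})$ can be guaranteed if and only if $s\ge4$. Under Lee's own assumptions, the exponent 2 cannot be raised above 10.

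Later work on misspecified GMM treats other estimators and variance formulas (Lee, 2016; Hansen and Lee, 2021; Hwang, Kang, and Lee, 2022; Kang, 2026). Iterating the bootstrap improves polynomial rates when there is enough smoothness (Beran, 1988; Hall and Martin, 1988). Optimal coverage accuracy is studied by Hall and Jing (1995) for a mean, and by Calonico, Cattaneo, and Farrell (2022) for local polynomial regression. I know of no earlier lower bound on the ERP for pseudo-true values, and of no earlier test for them that has both exact size and full local power.

Three other lines of work are close in method.

- For a mean, finite-sample validity is compatible with first-order efficiency under support restrictions (Romano and Wolf, 2000; see also Ming et al., 2026, and Zhu and Duchi, 2026). Validity there is an inequality. Symmetric tests of exact size for a bounded mean are characterized in *Leave-one-out testing by betting* (2027), and Schlag (2008) builds exact tests by randomizing bounded data to binary data.
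- The link between exact size and polynomial hypotheses appears in Linnik (1968) and McCormack (2025). Sturma, Drton, and Leung (2024) test polynomial restrictions asymptotically with $U$-statistics.
- My bias correction uses the split-sample Taylor estimator of Koltchinskii and Li (2023). Gaining a logarithm from polynomials of degree about $\log n$ is an idea of Lepski, Nemirovski, and Spokoiny (1999).

Section 2 explains what is special about the two-step estimator, and Section 3 sketches the arguments. Sections 4 and 5 define the estimands and the basic test. Section 6 states the theorems and Section 7 concludes. All proofs are in the Appendix.

## 2 Why the First Step Matters

Let $g(x,\theta)$ be the moment function and $G=\partial g/\partial\theta'$. Write $g_P(\theta)$ and $G_P(\theta)$ for their means under $P$, and $\Omega_P(\theta)$ for the variance of $g(X,\theta)$. Let $\operatorname{adj}$ denote the adjugate matrix. In this section $\theta$ is scalar.

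In a correct model, the hypothesis $\theta=0$ says that $g_P(0)=0$, which is linear in $P$. For the one-step pseudo-true value $\theta_{0(1)}$, it implies $G_P(0)'g_P(0)=0$, which is quadratic in $P$. For the two-step value $\theta_{0(2)}$, it implies
$$G_P(0)'\operatorname{adj}\Omega_P(\theta_{0(1)})\,g_P(0)=0 .$$
Under misspecification the hypothesis does not determine $\theta_{0(1)}$. This is a hidden nuisance parameter, and as a function of $P$ it is in general only as smooth as $G$ is in $\theta$.

**Example.** Let $X=(Y,Z)\in[-1,1]^2$, $\Theta=[-1,1]$, and
$$g(X,\theta)=\begin{pmatrix}Y+w(\theta)\\ Z-\theta(1+Y)\end{pmatrix},\qquad w(\theta)=\Big(\delta^2+2\int_0^\theta h\Big)^{1/2}.\tag{2.1}$$
Here $\delta\in(0,1)$ and $h$ is an odd function that is small in $C^1$. Then $ww'=h$, $w(0)=\delta$ and $w'(0)=0$. For small $(t,u)$, let $P_{t,u}$ have density
$$p_{t,u}(y,z)=\tfrac14(1+3a_1z+3a_2yz),\qquad a_1=t+u,\quad a_2=t+a_1/\delta.\tag{2.2}$$
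Direct calculation gives
$$g_P(\theta)=(w(\theta),\,a_1-\theta)',\qquad \Omega_{P,11}(\theta)=\tfrac13,\qquad\Omega_{P,12}(\theta)=\tfrac13(a_2-\theta).$$
The model is misspecified because $w>0$, and $\delta$ measures by how much. The first-order condition of the first step, and the second-step expression above, become
$$\theta_{0(1)}+h(\theta_{0(1)})=t+u,\qquad G_P(0)'\operatorname{adj}\Omega_P(\theta_{0(1)})g_P(0)=\tfrac\delta3\,(t-\theta_{0(1)}).\tag{2.3}$$
So $\theta_{0(2)}=0$ exactly when $u=h(t)$. The densities are affine in $(t,u)$, but the null hypothesis is the graph of $h$.

## 3 Outline of the Results

This section is heuristic. A bounded random walk with mean zero, stopped at two symmetric barriers, can be turned into an exactly fair coin. As in the Skorokhod embedding, distant barriers lose almost no information about a small drift. A sign test on such coins therefore has exact size and full local power. A polynomial in population moments has an unbiased estimator, which supplies the steps of the walk.

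For the lower bound, give $h$ smoothness $s-1$. Its oscillations at frequency $\omega$ then have height $\omega^{-(s-1)}$. A power function based on $n$ observations cannot follow frequencies above a multiple of $\sqrt{n\log n}$. Measured in standard errors, the oscillations that it misses have height
$$\tau_n=n^{1/2}(n\log n)^{-(s-1)/2}.$$
A one-sided power curve has positive slope at the null, so its ERP is at least of order $\tau_n$. A two-sided curve has positive curvature, so its ERP is at least of order $\tau_n^2=n^{2-s}(\log n)^{1-s}$.

For the upper bound, I delete those frequencies from the moment function. What remains is analytic on a region large enough for nearly unbiased estimation, and the sign test applies again. Table 1 gives the outcome.

**Table 1.** Best two-sided ERP with bounded moment functions

| Estimand | Correct model | Possibly misspecified model |
|---|---|---|
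| One-step, scalar $\theta$ | $0$ | $0$ |
| One-step or two-step, linear model | $0$ | $0$ |
| Two-step, scalar $\theta$, smoothness $s>2$ | $0$ | $n^{2-s}(\log n)^{1-s}$ |

The last entry is a worst case over moment functions, in the sense of Theorems 2 and 3.

## 4 Estimands and Tests

Let $\theta$ range over a compact set $\Theta\subset\mathbb R^{L_\theta}$. The pseudo-true values $\theta_{0(1)}$ and $\theta_{0(2)}$ minimize
$$J_{(1)}(\theta)=g_P(\theta)'g_P(\theta),\qquad J_{(2)}(\theta)=g_P(\theta)'\Omega_P(\theta_{0(1)})^{-1}g_P(\theta).$$
The GMM estimators replace $P$ by the empirical distribution. Stack the two values in $t_0$, and let $\iota$ be a coordinate vector. The hypothesis is $H_0:\iota't_0=\vartheta_0$.

As in Imbens (1997), the first-order conditions form a just-identified system. For $t=(t_1,t_2)$, let $f(x,t)$ list the entries of $g$, $G$ and $gg'$ at $t_1$, and of $g$ and $G$ at $t_2$. Put $F_P(t)=E_Pf(X,t)$. There is a polynomial map $\Gamma$, with derivative $\dot\Gamma$, such that
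$$\Gamma(F_P(t))=\begin{pmatrix}G_P(t_1)'g_P(t_1)\\ G_P(t_2)'\operatorname{adj}\Omega_P(t_1)\,g_P(t_2)\end{pmatrix}.$$
This vanishes at an interior $t_0$. Its Jacobian $H_P$ at $t_0$ is block triangular, with diagonal blocks $\frac12\nabla^2J_{(1)}$ and $\frac12\det\Omega_P(\theta_{0(1)})\nabla^2J_{(2)}$. The influence function of the target is
$$\psi_P(x)=-\iota'H_P^{-1}\dot\Gamma(F_P(t_0))\{f(x,t_0)-F_P(t_0)\}.$$
Its variance $\sigma_P^2$ is the Hall–Inoue variance, including the effect of the first step on the weight matrix.

Call $P$ *regular* if the pseudo-true values are unique and interior, these derivatives exist and can be taken under the expectation, $\Omega_P(\theta_{0(1)})$ and $H_P$ are nonsingular, and $0<\sigma_P<\infty$.

A test is any measurable function $\varphi_n$ of the sample with values in $[0,1]$, read as a rejection probability. Its ERP at a null distribution $P$ is $|E_P\varphi_n-\alpha|$, where $\alpha\in(0,1)$ is fixed. Let $k=1$ for one-sided tests and $k=2$ for two-sided tests. Define
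$$I_1(z)=1\{z>z_\alpha\},\qquad I_2(z)=1\{|z|>z_{\alpha/2}\},$$
and let $\pi_k(x)$ be the mean of $I_k$ under $N(x,1)$.

**Definition.** Let $\varepsilon\in[0,1)$. Tests $\varphi_n$ are *$\varepsilon$-efficient* at a regular null distribution $P$ if, for every bounded $\zeta$ with $E_P\zeta=0$ and $dP_n=(1+\zeta/\sqrt n)\,dP$,
$$E_{P_n}\varphi_n\to\pi_k\big(\sqrt{1-\varepsilon}\,E_P[\psi_P\zeta]/\sigma_P\big).$$
They are *efficient* if this holds with $\varepsilon=0$.

This is the local power of the MR test applied to a fraction $1-\varepsilon$ of the sample. By contiguity and Le Cam's third lemma, a sufficient condition is
$$E_P\Big|\varphi_n-I_k\Big(\frac{1}{\sigma_P\sqrt N}\sum_{i\le N}\psi_P(X_i)\Big)\Big|\to0,\qquad N/n\to1-\varepsilon.\tag{4.1}$$
Inverting the tests gives confidence sets whose coverage error equals the ERP. These sets need not be intervals.

## 5 The Stopped Sign Test

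The input is a sequence $\xi_1,\dots,\xi_N$ with $N\ge8$ and $|\xi_i|\le B$, where $B\ge1$ is known.

1. Put $N_0=\lceil\sqrt N\rceil$ and $\hat v=\max\{N_0^{-1}\sum_{i\le N_0}\xi_i^2,\ 1/\log N\}$. Set
$$m=\lceil B^2\log^6N\rceil,\qquad L=\{(1-1/\log N)N\hat v/m\}^{1/2},\qquad D=L+B.$$
2. In each of $m$ rounds, add up the unused $\xi_i$ with $i>N_0$, in order, until the sum exceeds $L$ in absolute value or no terms remain. Let $S_j$ be the sum and $N_j$ the number of terms in round $j$. Empty rounds have $S_j=N_j=0$. In every case $|S_j|\le D$.
3. Given the data, draw independent signs $U_j\in\{-1,1\}$ with means $S_j/D$. Apply the sign test $\chi(U_1,\dots,U_m)$. It rejects for large $\sum U_j$ if $k=1$ and for large $|\sum U_j|$ if $k=2$, and is randomized at the boundary to have size $\alpha$ for fair signs.

Extend $\chi$ to a multilinear polynomial on $\mathbb R^m$, so that $\chi(0)=\alpha$. Define statistics $c_l$ by
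$$\chi\Big(\frac{S_1+xN_1}D,\dots,\frac{S_m+xN_m}D\Big)=\sum_{l\ge0}c_lx^l.\tag{5.1}$$
Then $c_0$ is the rejection probability of the stopped sign test given the data. The other coefficients will be used to correct a small bias in the $\xi_i$.

## 6 Main Result

### 6.1 Assumptions

**Assumption 1.** The observations are iid on a known sample space $\mathcal X$.

**Assumption 2.** For some $s>2$, the functions $g(x,\cdot)$, $x\in\mathcal X$, extend to a bounded subset of the Hölder–Zygmund space $\mathcal C^s(\mathbb R^{L_\theta})$, measurably in $x$.

**Assumption 3.** For a given $\eta>0$ and $j=1,2$:

(a) $\Theta$ contains the ball of radius $\eta$ around $\theta_{0(j)}$;

(b) $J_{(j)}(\theta)-J_{(j)}(\theta_{0(j)})\ge\eta|\theta-\theta_{0(j)}|^2$ on $\Theta$;

(c) $\sigma_P^2$ and the eigenvalues of $\Omega_P(\theta_{0(1)})$ are at least $\eta$.

Let $\mathcal P_\eta$ be the set of all distributions on $\mathcal X$ that satisfy $H_0$ and Assumption 3. They may be discrete, and they may be correctly specified or not. Under Assumption 2, each regular null distribution belongs to $\mathcal P_\eta$ for some $\eta$.

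For noninteger $s$, $\mathcal C^s$ is the usual Hölder space. For integer $s$, it contains the bounded functions with $s-1$ bounded derivatives, the last of which is Lipschitz. I use the following standard facts (Bahouri, Chemin, and Danchin, 2011, Chapter 2). These spaces are closed under products and under composition with smooth functions, and differentiation lowers the order by one. For $r>0$, a function belongs to $\mathcal C^r$ if and only if
$$f=\sum_{l\ge0}f_l,\qquad\sup|f_l|\le C2^{-lr},\tag{6.1}$$
where the Fourier transform of $f_l$ is supported in the ball of radius $2^l$. The $f_l$ can be taken to be convolutions of $f$ with fixed real kernels.

### 6.2 Exact Size

Let $f_0$ be a vector-valued function on $\mathcal X$, let $\Pi$ be a polynomial, and put
$$\dot\Pi_P(x)=\nabla\Pi(E_Pf_0)'(f_0(x)-E_Pf_0).$$

**Theorem 1.** *Let Assumption 1 hold and let $k\in\{1,2\}$.*

*(a) If $f_0$ is bounded, there are tests such that $E_P\varphi_n=\alpha$ for every $n$ and every $P$ with $\Pi(E_Pf_0)=0$.*

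*(b) For general $f_0$, there are tests such that $E_P\varphi_n=\alpha+O(n^{-a})$ for every $a>0$, at each $P$ under which $f_0$ has all moments and $\Pi(E_Pf_0)=0$.*

*In both cases, at each such $P$ with $V=E_P\dot\Pi_P^2>0$,*
$$E_P\Big|\varphi_n-I_k\Big((nV)^{-1/2}\sum_{i\le n}\dot\Pi_P(X_i)\Big)\Big|\to0 .$$

**Corollary 1.** *Under Assumption 1, consider the regular null distributions in any of the following cases:*

*(i) $\theta$ is scalar and the target is $\theta_{0(1)}$;*

*(ii) $g$ is affine in $\theta$ and the target is any coordinate of $\theta_{0(1)}$ or $\theta_{0(2)}$;*

*(iii) $\theta$ is scalar, the target is $\theta_{0(2)}$, and the model is correctly specified.*

*If $g$ and $G$ are bounded on $\mathcal X\times\Theta$, one sequence of tests is efficient at all these distributions and has zero ERP at every $n$. Without boundedness, one sequence is efficient, with ERP $O(n^{-a})$ for every $a$, at each of them under which $g$ and $G$ have all moments.*

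### 6.3 The Optimal Rate of Refinement

Recall that $\tau_n=n^{1/2}(n\log n)^{-(s-1)/2}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\eta>0$ and $k\in\{1,2\}$. For each $\varepsilon\in(0,1)$ there are tests, $\varepsilon$-efficient at every $P\in\mathcal P_\eta$, with*
$$\sup_{P\in\mathcal P_\eta}|E_P\varphi_n-\alpha|=O(\tau_n^k).$$
*For each sequence $\lambda_n\to\infty$ there are tests, efficient at every $P\in\mathcal P_\eta$, for which this supremum is $O(\lambda_n\tau_n^k)$.*

**Theorem 3.** *Fix $s>2$, $\delta\in(0,1)$, $\varepsilon\in[0,1)$ and $k\in\{1,2\}$. Consider $H_0:\theta_{0(2)}=0$ in model (2.1) with iid data. There are a function $h$ and constants $t_*,\eta,c>0$ such that Assumption 2 holds and the misspecified distributions $P_t=P_{t,h(t)}$, $|t|\le t_*$, belong to $\mathcal P_\eta$. Any tests that are $\varepsilon$-efficient at every $P_t$ satisfy*
$$\liminf_{n\to\infty}\ \tau_n^{-k}\sup_{|t|\le t_*}|E_{P_t}\varphi_n-\alpha|\ge c .$$
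*They also satisfy $\limsup_n\tau_n^{-k}|E_{P_t}\varphi_n-\alpha|\ge c$ for every $t$ in a dense $G_\delta$ subset of $[-t_*,t_*]$.*

Theorem 3 restricts only the local power of the test. It covers iterated bootstraps and analytic corrections, and even tests designed with knowledge of the family (2.2). The data are bounded and have a polynomial density, so neither heavy tails nor discreteness is responsible. Cases (i) and (iii) of Corollary 1 apply to the same moment function.

The next result puts the bound in the setting of the MR bootstrap.

**Corollary 2.** *For every $a>10$ there are a model and a family of null distributions for $\theta_{0(2)}$ that satisfy Assumptions 1–4 of Lee (2014) and have the following property. Any two-sided tests that are efficient throughout the family have an ERP that is not $O(n^{-a})$ at some member.*

Lee requires eleven derivatives, with a Lipschitz condition on the last. If these bounds hold globally and uniformly in $x$, Theorem 2 applies with $s=12$ and gives efficient two-sided tests with ERP $o(n^{-10})$.

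If Assumption 2 holds for every $s$, Theorem 2 gives any polynomial rate. Exact size can still be impossible.

**Proposition 1.** *In model (2.1), take $h(t)=A\sin t$ with $A>0$ small, so that $g$ is analytic. A test that rejects with probability exactly $\alpha$ at every $P_{t,h(t)}$ with $t$ near zero has power $\alpha$ at every $P_{t,u}$.*

## 7 Conclusion

The rate $O(n^{-2})$ does not distinguish correct from misspecified models, or one-step from two-step estimators. The best attainable rate does. With a bounded moment function and a scalar parameter, size can be exact for the one-step estimand, and for the two-step estimand of a correct model. For the two-step estimand of a misspecified model, the worst-case rate is set by the smoothness of the moment function.

The tests constructed here show what is attainable. They are randomized, they depend on the order of the observations, and their power guarantees are local and asymptotic. Two questions remain open: whether connected confidence intervals can reach the same rates, and whether the factor $\lambda_n$ in Theorem 2 can be removed.

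## A Appendix: Lemmas and Proofs

Constants $C$ may change from line to line. Put $r=s-1>1$ and $\gamma=\min(r-1,1)/2$. For the finitely many $n$ at which a construction is undefined, set $\varphi_n=\alpha$. Since $(1+\log x)/x$ decreases on $[1,\infty)$,
$$x\,\omega^{-1}\log\omega\le1+\log x\qquad\text{for }1\le x\le\omega.\tag{A.1}$$

### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* In each monomial of $\Pi$, replace each factor by the corresponding entry of $f_0$ at a different observation, and then symmetrize. This gives a kernel $\kappa$ with $E_P\kappa=\Pi(E_Pf_0)$. Divide the sample into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell=\deg\Pi+\lceil\log n\rceil$. Let $\xi_i$ be $\sqrt\ell$ times the $U$-statistic with kernel $\kappa$ on block $i$. When $\Pi(E_Pf_0)=0$, the $\xi_i$ are iid with mean zero.

By the decomposition of Hoeffding (1948), $\xi_i$ equals $\ell^{-1/2}\sum\dot\Pi_P(X_j)$, summed over the block, plus a remainder with mean zero and variance $O(1/\ell)$. The remainders are independent across blocks. Therefore
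$$E\xi_i^2\to V,\qquad N^{-1/2}\sum_{i\le N}\xi_i=n^{-1/2}\sum_{i\le n}\dot\Pi_P(X_i)+o_p(1).\tag{A.2}$$

For (a), take $B=1+\sqrt\ell\sup|\kappa|$ and $\varphi_n=c_0$. Lemma 1(a) gives exact size. Lemma 1(b) and (A.2) give the last claim of the theorem.

For (b), clip the $\xi_i$ at $\pm B$ with $B=N^{1/50}$, and again take $\varphi_n=c_0$. Since $E|\xi_i|^p\le\ell^{p/2}E|\kappa|^p$ for every $p\ge1$, clipping changes $\xi_i$ by $O(N^{-a})$ in $L^2$ for every $a$. So the new mean is $O(N^{-a})$ for every $a$, and (A.2) still holds. Apply Lemma 1(a) and (b). ∎

*Proof of Corollary 1.* It suffices to find a polynomial that vanishes under $H_0$ and for which $\dot\Pi_P$ is a positive multiple of $\psi_P$. Then (4.1) holds with $N=n$.

In case (i), take $\Pi=-G_P(\vartheta_0)'g_P(\vartheta_0)$. The multiple is $\frac12J_{(1)}''(\vartheta_0)$.

In case (iii), take $\Pi=-G_P'\operatorname{adj}\Omega_P\,g_P$, evaluated at $\vartheta_0$. Because $g_P(\vartheta_0)=0$, we have $\dot\Pi_P(x)=-G_P'\operatorname{adj}\Omega_P\,g(x,\vartheta_0)$. The multiple is $G_P'\operatorname{adj}\Omega_P\,G_P$.

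In case (ii), let $f_0$ list the coefficients of $g(x,\cdot)$ and their pairwise products. By Cramer's rule, $\theta_{0(1)}$ is a vector of polynomials in $E_Pf_0$ divided by $d_1=\det G_P'G_P>0$. Hence $W=\operatorname{adj}\{d_1^2\,\Omega_P(\theta_{0(1)})\}$ has polynomial entries, and it is a positive multiple of the two-step weight. So $\theta_{0(2)}$ is a vector of polynomials divided by $\det G_P'WG_P>0$. Write the target as $\Pi_1/\Pi_2$ with $\Pi_2>0$, and take $\Pi=\Pi_1-\vartheta_0\Pi_2$. The multiple is $\Pi_2$. ∎

### A.2 Proof of Theorem 2

Let $K=\lceil7s/\gamma\rceil$. For $\varepsilon>0$, put $b=\lfloor\varepsilon n/(K+1)\rfloor$. For the efficient tests, put $b=\lfloor n/\min(\lambda_n^{1/r},\log n)\rfloor$. Use the first $N=n-(K+1)b$ observations as the main sample. Divide the rest into a pilot sample and $K$ correction samples, each of size $b$.

Lemma 2 gives a bounded function $\xi$ from the pilot, and statistics $\hat R_1,\dots,\hat R_K$ from the correction samples. Compute the coefficients (5.1) from $\xi_i=\xi(X_i)$, $i\le N$. Define
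$$\tilde\varphi=c_0+\sum_{l=1}^Kc_l\,\hat R_1\cdots\hat R_l,\qquad\varphi_n=\alpha+\Big(1-\frac1{\log n}\Big)(\tilde\varphi-\alpha).$$
Here $B$ is a constant, so the quantity $\Delta$ of Lemma 1 is $O(\sqrt n\log^{10}n)$. For large $n$ and all data, $\Delta|\hat R_j|\le n^{-\gamma/7}$. Hence $|\tilde\varphi-c_0|\le2n^{-\gamma/7}$, and $\varphi_n\in[0,1]$.

Condition on a pilot sample in the event of Lemma 2. Let $\mu=E\xi_i$ and $x=E\hat R_1$. That lemma gives
$$|\mu+x|\le C(b\log n)^{-r/2},\qquad\mu=o(n^{-1/2}),\qquad E\xi_i^2-\sigma_P^2\to0,$$
uniformly in $P$. By independence, $E\tilde\varphi=E\sum_{l\le K}c_lx^l$. Lemma 1(c) now yields
$$|E\tilde\varphi-\alpha|\le C\{\sqrt n\,(b\log n)^{-r/2}\}^k+Cn^{-s}\le C(n/b)^r\tau_n^k .$$
The excluded pilot samples add $O(n^{-s})=O(\tau_n^k)$. This proves both bounds on the ERP.

Finally, $N^{-1/2}\sum_{i\le N}(\xi_i-\psi_P(X_i))$ has conditional mean $\sqrt N\mu\to0$, and its conditional variance tends to zero. Lemma 1(b) therefore gives (4.1). ∎

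### A.3 Proofs of the Lower Bounds

*Proof of Theorem 3.* Choose an integer $\Lambda>2r/(r-1)$ and a small $A>0$, and let
$$h(t)=A\sum_{l\ge0}\Lambda^{-lr}\sin(\Lambda^lt).$$
By (6.1), $h\in\mathcal C^r$ and $\int_0^\theta h\in\mathcal C^s$. Hence $w\in\mathcal C^s$, and Assumption 2 holds after a smooth cutoff outside $\Theta$.

*Step 1: the null curve.* At $(t,u)=(0,0)$ we have $\theta_{0(1)}=0$ and $\Omega_P(0)=I/3$. If $w$ were constant, both criteria would be strictly convex quadratics in $\theta$. Also $w\to\delta$ in $C^2$ as $A\to0$. So we can fix $A$ and $t_*$ such that $|h'|\le1/2$ and the following hold on the square $|t|,|u|\le2t_*$:

- $p_{t,u}\ge1/8$;
- $\Omega_P(\theta_{0(1)})$ is uniformly positive definite;
- both criteria are uniformly strongly convex on $\Theta$, with minimizers in $[-1/2,1/2]$.

By (2.3), $\theta_{0(2)}=0$ if and only if $u=h(t)$.

Let $\zeta_t=\partial_u\log p_{t,u}$ at $u=h(t)$, which is uniformly bounded. Let $H_{22}>0$ be the second diagonal entry of $H_{P_t}$. Implicit differentiation, using (2.3), gives
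$$E_{P_t}[\psi_{P_t}\zeta_t]=\frac{\partial\theta_{0(2)}}{\partial u}=\frac{\delta}{3(1+h'(t))H_{22}} .$$
This is bounded away from zero. By the Cauchy–Schwarz inequality, so is $\sigma_{P_t}$. Thus the $P_t$, $|t|\le t_*$, lie in a single $\mathcal P_\eta$. Since $\psi_{P_t}$ is uniformly bounded, $d(t)=E_{P_t}[\psi_{P_t}\zeta_t]/\sigma_{P_t}$ is also bounded away from zero.

*Step 2: the power function.* The function $\beta_n(t,u)=E_{P_{t,u}}\varphi_n$ is a polynomial. Take complex $(t,u)$ with real parts in the square. The real part of $p_{t,u}$ is a density that is at least $1/8$, and $|p|\le\operatorname{Re}p+(\operatorname{Im}p)^2/(2\operatorname{Re}p)$. Therefore
$$|\beta_n(t,u)|\le\Big(\int|p_{t,u}|\Big)^n\le\exp\{Cn(|\operatorname{Im}t|^2+|\operatorname{Im}u|^2)\}.\tag{A.3}$$
Cauchy's estimate on discs of radius $n^{-1/2}$ gives, for large $n$ and real $|t|\le t_*$, $|u|\le3t_*/2$,
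$$|\partial_u^j\beta_n(t,u)|\le Cn^{j/2},\qquad j\le3.\tag{A.4}$$

The density is affine in $u$, so $\varepsilon$-efficiency gives
$$\beta_n(t,h(t)+x/\sqrt n)\to\pi_k(\sqrt{1-\varepsilon}\,d(t)x)$$
for every real $x$. By (A.3) and Vitali's theorem, the derivatives in $x$ converge as well. With $\phi$ the normal density, $\pi_1'(0)=\phi(z_\alpha)>0$ and $\pi_2''(0)=2z_{\alpha/2}\phi(z_{\alpha/2})>0$. Hence there is $c'>0$, not depending on the tests, such that
$$\lim_n n^{-k/2}\partial_u^k\beta_n(t,h(t))\ge c'\qquad\text{for all }|t|\le t_*.\tag{A.5}$$

*Step 3: removing the high frequencies.* Let $\omega$ be the smallest power of $\Lambda$ that is at least $M\sqrt{n\log n}$, for a constant $M$ chosen below. Let $h_\omega$ collect the terms of $h$ with $\Lambda^l<\omega$. Then
$$h(t)=h_\omega(t)+\omega^{-r}h(\omega t).\tag{A.6}$$
Put $\rho=2r\log\omega/\omega$. For the terms in $h_\omega$, (A.1) gives $\Lambda^l\rho\le(2r/\Lambda)(1+\log\Lambda^{l+1})$. So on the strip $|\operatorname{Im}t|\le\rho$,
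$$|h_\omega'(t)|\le C\sum_{l\ge0}\Lambda^{l(1-r+2r/\Lambda)}\le C,$$
by the choice of $\Lambda$. In particular, $|h_\omega(t)-h_\omega(\operatorname{Re}t)|\le C\rho$ there.

Let $\bar v=\omega^{-r}\sup|h|$. For real $|v|\le\bar v$, define the entire function
$$\Psi_v(t)=\beta_n(t,h_\omega(t)+v)-\alpha .$$
On the rectangle $|\operatorname{Re}t|\le t_*$, $|\operatorname{Im}t|\le\rho$, the bound (A.3) gives $|\Psi_v|\le2\exp(Cn\rho^2)\le2n^{C/M^2}$ for large $n$, where $C$ does not depend on $M$. Fix $M$ so that $|\Psi_v|\le\sqrt n$ on the rectangle for large $n$.

*Step 4: averaging over a grid.* Fix any interval $[t_-,t_+]\subset[-t_*,t_*]$ of positive length. Let $e_n$ be the largest ERP at $P_t$ over this interval. Let $q$ be the probability density on it that is proportional to $\{(t-t_-)(t_+-t)\}^{\lceil2r\rceil}$.

In $\int q(t)\Psi_v(t)e^{-i\nu t}dt$, move the contour a distance $\rho$ into the half-plane where the exponential decays. On the two vertical sides, $|q|\le C|\operatorname{Im}t|^{2r}$. The integral is therefore at most $C\sqrt n\,(e^{-|\nu|\rho}+|\nu|^{-2r-1})$ in modulus. Summed over the nonzero multiples $\nu$ of $\omega$, this is $O(\sqrt n\,\omega^{-2r})$.

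Put $\bar\Psi(v)=\int q\Psi_v$. Poisson summation gives, uniformly in $x$ and $v$,
$$\frac{2\pi}\omega\sum_{j\in\mathbb Z}(q\Psi_v)\Big(\frac{x+2\pi j}\omega\Big)=\bar\Psi(v)+O(\sqrt n\,\omega^{-2r}).$$
Since $h$ is odd, continuous and periodic, each $|v|\le\bar v$ equals $\omega^{-r}h(x)$ for some $x$. For that $x$, (A.6) shows that $h_\omega(t)+v=h(t)$ at every grid point. So $|\Psi_v|\le e_n$ at the grid points in $[t_-,t_+]$. The Riemann sums of $q$ tend to one, and therefore
$$\sup_{|v|\le\bar v}|\bar\Psi(v)|\le2e_n+O(\sqrt n\,\omega^{-2r})=2e_n+o(\tau_n^2).\tag{A.7}$$

*Step 5: conclusion.* We have $|h_\omega(t)+v-h(t)|\le2\bar v=o(n^{-1/2})$. By (A.4), (A.5) and dominated convergence, $\bar\Psi^{(k)}(v)\ge\frac12c'n^{k/2}$ on $[-\bar v,\bar v]$ for large $n$. The $k$th difference of $\bar\Psi$ with step $\bar v$, starting at $-\bar v$, is thus at least $\frac12c'(\sqrt n\,\bar v)^k$. It is also at most $4\sup|\bar\Psi|$.

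Since $\sqrt n\,\bar v\asymp\tau_n$, (A.7) gives $\liminf_n e_n/\tau_n^k\ge2c$, where $c>0$ depends neither on the tests nor on the interval. This proves the first claim.

For each $n_0$, consider the set of $t$ at which the ERP exceeds $c\tau_n^k$ for some $n\ge n_0$. It is open by continuity, and it is dense because the interval was arbitrary. Baire's theorem gives the second claim. ∎

*Proof of Corollary 2.* Take $s\in(12,a+2)$. To component $i$ of (2.1), add
$$\sum_{l=1}^4(V_{il}\cos l\theta+W_{il}\sin l\theta),$$
where the sixteen new observed variables are uniform on $[-1,1]$ and independent of each other and of $(Y,Z)$. This leaves $g_P$ unchanged and adds $\frac43I$ to $\Omega_P$. If we set $a_2=t+5a_1/\delta$ in (2.2), then (2.3) holds again and the proof of Theorem 3 goes through. It remains to check Lee's conditions.

His conditions on moments, identification and smoothness follow from boundedness, Step 1 and $s>12$.

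His Cramér condition concerns the distinct entries of $g$ and $gg'$ and their derivatives through order six. The eight trigonometric functions have a nonvanishing Wronskian. So at each $\theta$, the vector $(g,g^{(1)},\dots,g^{(6)})$ has a density that is positive on an open set. Lee's entries are nonconstant polynomials in this vector with no monomial in common, so together with $1$ they are linearly independent. Under these two conditions, a convolution power of their joint law has an absolutely continuous component (Bhattacharya and Ghosh, 1978, Lemma 2.2). This implies Cramér's condition.

Finally, he requires two covariance matrices to be nonsingular. The first is that of $(g,G'g_P)$ at $\theta_{0(1)}$. It is nonsingular because $(g,G)$ has a density and $g_P\ne0$. The second is that of $(g,G'Wg_P)$ at $\theta_{0(2)}$, with $W=\Omega_P(\theta_{0(1)})^{-1}$, joined with the influence function of $W$ applied to $g_P$. The first two blocks are nondegenerate for the same reason, and they are affine in the data. Any nonzero linear combination of the third block has a quadratic part that is a product of two nonzero linear forms in the data. Since the data have a density, no nonzero combination of the three blocks is constant. ∎

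*Proof of Proposition 1.* The argument is of the kind used in McCormack (2025, Example 2). The polynomial $\beta_n(t,u)-\alpha$ vanishes at $(t,A\sin t)$ for small $t$, and hence for all real $t$ by analyticity. For each $|u|\le A$ it therefore has infinitely many zeros in $t$. So it is the zero polynomial. ∎

### A.4 Lemmas

**Lemma 1.** *In Section 5, let the $\xi_i$ be iid with mean $\mu$ and second moment $v$. Put $\Delta=m^{3/2}\sqrt N\log N$.*

*(a) We have $0\le c_0\le1$, $|c_l|\le\Delta^l$, and $|Ec_0-\alpha|\le\Delta|\mu|$.*

*Suppose also that $B\le N^{1/50}$, $|\mu|\le N^{-1/2}$, and $1/C_0\le v\le C_0$ for a fixed $C_0$. Then the following hold uniformly as $N\to\infty$.*

*(b) $E\big|c_0-I_k\big((Nv)^{-1/2}\sum_{i\le N}\xi_i\big)\big|\to0$.*

*(c) For fixed $K$ and $a$, and nonrandom $|x|\le1/(2\Delta)$,*
$$\Big|E\sum_{l\le K}c_lx^l-\alpha\Big|\le C(\sqrt N\,|\mu+x|)^k+2(\Delta|x|)^{K+1}+CN^{-a}.$$

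*Proof.* (a) On $[-1,1]^m$, $\chi$ takes values in $[0,1]$, and its mixed partial derivatives are at most one in absolute value. Hence $|c_l|\le(\sum_jN_j/D)^l$. For $N\ge8$ we have $D\ge\sqrt{N/m}/\log N$, so $mN/D\le\Delta$.

By optional stopping, the conditional mean of $S_j$ given the past is $\mu$ times that of $N_j$. Starting from $\chi(0)=\alpha$, replace the zeros by $S_1/D,\dots,S_m/D$ in order. By multilinearity, step $j$ changes the expectation by at most $|\mu|E(N_j/D)$. Summing over $j$ proves (a).

*The data last for all $m$ rounds.* For $i>N_0$, let $A_i$ be the running sum of the current round just before $\xi_i$ is added, with $A_i=0$ if $\xi_i$ is never used. Then $A_i$ is predictable and $|A_i|\le L$. With $\nu=\sum_jN_j$,
$$\sum_jS_j^2=\sum_{i=N_0+1}^{N_0+\nu}\xi_i^2+2\sum_{i>N_0}A_i\xi_i.\tag{A.8}$$
By the Hoeffding–Azuma inequality, the following hold on an event $\mathcal E$ whose probability is $1-O(N^{-a})$ for every $a$:

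- $|\hat v-v|\le N^{-1/5}$;
- every partial sum of $\xi_i^2-v$ starting at $N_0+1$ is at most $N^{3/4}$ in absolute value;
- $|\sum_iA_i(\xi_i-\mu)|\le LB\sqrt N\log N$.

On $\mathcal E$ we have $LB\le C\sqrt N/\log^3N$ and $B/L=O(N^{-1/3})$. Thus (A.8) gives
$$\sum_jS_j^2=\nu v+O(N/\log^2N),$$
while both $mL^2$ and $mD^2$ equal $(1-1/\log N)Nv+O(N^{4/5})$.

From $\sum_jS_j^2\le mD^2$ we get $\nu<N-N_0$ for large $N$. So the data do not run out, and every $|S_j|$ exceeds $L$. Then $\sum_jS_j^2\ge mL^2$ gives $N-\nu=O(N/\log N)$.

(b) By the last bound and Kolmogorov's maximal inequality, $\sum_jS_j=\sum_{i\le N}\xi_i+o_p(\sqrt N)$. On $\mathcal E$, $mD^2/(Nv)\to1$, and the conditional variance of each $U_j$ is at most $1-L^2/D^2\to0$. Therefore
$$m^{-1/2}\sum_jU_j=(Nv)^{-1/2}\sum_{i\le N}\xi_i+o_p(1).$$
By the Berry–Esseen theorem, the law of the sum on the right approaches a normal law with bounded mean and unit variance. The critical value of the sign test, divided by $\sqrt m$, tends to the normal critical value. So the mean absolute difference between $\chi(U)$ and the indicator in (b) tends to zero. Since $c_0$ is the conditional mean of $\chi(U)$ given the data, (b) follows.

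(c) Extend the $\xi_i$ to an infinite iid sequence. Modify the rounds by allowing each to use up to $N$ terms. The modified coefficients still satisfy $|c_l|\le\Delta^l$, and they agree with the original ones on $\mathcal E$. The modification therefore changes $E\sum_{l\le K}c_lx^l$ by $O(N^{-a})$. Adding the terms with $l>K$ changes it by at most $2(\Delta|x|)^{K+1}$.

Condition on $\xi_1,\dots,\xi_{N_0}$ with $|\hat v-v|\le N^{-1/5}$; the complement contributes $O(N^{-a})$. The modified pairs $(S_j,N_j)$ are now iid. By multilinearity and Wald's identity, the conditional mean of (5.1) is $\chi(y,\dots,y)$, where $y=(\mu+x)EN_1/D$. The one-round version of (A.8) gives
$$D^2\ge ES_1^2\ge(v-2|\mu|L)EN_1\ge\tfrac12vEN_1 .$$
Hence $\sqrt m\,|y|\le C\sqrt N\,|\mu+x|\le C$.

By Parseval's identity on $\{-1,1\}^m$, the squared coefficients of $\chi$ sum to at most one. If $k=2$, then $\chi$ is even and has no linear terms. The Cauchy–Schwarz inequality gives
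$$|\chi(y,\dots,y)-\alpha|^2\le\sum_{l\ge k}\binom mly^{2l}\le(my^2)^ke^{my^2},$$
which completes the proof. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, fix $\eta>0$, and let $n/(2\log n)\le b\le n$. From a pilot sample of size $b$, one can construct a function $\xi$ on $\mathcal X$ that is bounded by a known constant. From the pilot and a second sample of size $b$, one can construct a statistic $\hat R$ with $|\hat R|\le n^{-1/2-\gamma/6}$. Let $X$ be a new observation. Uniformly over $P\in\mathcal P_\eta$, on a pilot event of probability $1-O(n^{-s})$,*
$$\big|E[\xi(X)+\hat R\mid\text{pilot}]\big|\le C(b\log n)^{-r/2},\qquad\sup_x|\xi(x)-\psi_P(x)|=o(1).$$

*Proof.* Let $\omega$ be the largest power of two not exceeding $\sqrt{b\log n}/M$, where the constant $M$ is chosen in Step 4. Until then, constants do not depend on $M$, although the required size of $n$ may. Put
$$\rho=\frac{\gamma\log\omega}{2\omega},\qquad\epsilon_n=\sqrt{\frac{\log n}{b}}.$$
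For large $n$, $\epsilon_n/\rho\le C/M$ and $\omega^{-1}\le\rho\le n^{-1/2}\log^2n$.

*Step 1: smoothing.* The functions $f(x,\cdot)$ of Section 4 are bounded in $\mathcal C^r$. Using (6.1), set $f^\omega=\sum_{2^l\le\omega}f_l$. For real $t$, uniformly in $x$,
$$|f^\omega-f|\le C\omega^{-r},\qquad|\nabla f^\omega-\nabla f|\le C\omega^{1-r}.\tag{A.9}$$
Each $f_l$ is entire, and Bernstein's inequality gives $|\nabla^jf_l(x,t)|\le C2^{l(j-r)}\exp(2^l|\operatorname{Im}t|)$ for $j\le2$. If $2^l\le\omega$ and $|\operatorname{Im}t|\le\rho$, then (A.1) bounds the exponential by $C2^{l\gamma/2}$.

Interpolating between $j=1$ and $j=2$, the $\gamma$-Hölder seminorm of $\nabla f_l$ on this strip is at most $C2^{l(1-r+3\gamma/2)}\le C2^{-l\gamma/2}$. Summing over $l$ shows that $f^\omega$ and $\nabla f^\omega$ are bounded on the strip and that $\nabla f^\omega$ is $\gamma$-Hölder there, uniformly in $x$ and $n$.

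*Step 2: the pilot.* Let $\hat t$ stack the two pilot GMM estimates. Let $\hat F(t)$ be the pilot mean of $f^\omega(X_i,t)$, and let $\hat H$ be the Jacobian of $\Gamma(\hat F(t))$ at $\hat t$. Assumptions 2 and 3 give a constant $C_1$ with $|H_P^{-1}|\le C_1$ on $\mathcal P_\eta$.

Set $\xi=\hat R=0$ unless the pilot weight matrix exists, $\hat t$ is interior, and $|\hat H^{-1}|\le2C_1$. When these checks are passed, the sample first-order conditions and (A.9) give
$$\Gamma(\hat F(\hat t))=O(\omega^{-r})=O(\rho^{1+\gamma/2}).\tag{A.10}$$

Apply Hoeffding's inequality on a grid of mesh $n^{-1/\gamma}$, and use Hölder continuity between grid points. With probability $1-O(n^{-s})$, the pilot means of $f$, $f^\omega$ and $\nabla f^\omega$ are within $C\epsilon_n$ of their expectations throughout $\Theta^2$. This is the event in the lemma.

On this event, Assumption 3, applied to the two steps in turn, gives $\hat t\to t_0$ uniformly. Then $\hat H-H_P\to0$, so the checks are passed. Moreover $|\Gamma(F_P(\hat t))|\le C\epsilon_n$, and a Taylor expansion at $t_0$ gives $|\hat t-t_0|\le C\epsilon_n$.

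*Step 3: an analytic functional.* Consider the Banach space of functions $u$ that are holomorphic on the complex ball $|t-\hat t|<\rho$ and have finite norm
$$\|u\|=\rho^{-1}\sup|u|+\rho^{-\gamma/2}\sup|\nabla u|.$$
For $\|u\|<c_*\le1$ and $|t-\hat t|\le\rho/2$, define
$$\mathcal T_u(t)=t-\hat H^{-1}\Gamma(\hat F(t)+u(t)),\qquad\hat Q=\hat H^{-1}\dot\Gamma(\hat F(\hat t)).$$
By Step 1, the Jacobian of $\mathcal T_u$ is $O(\rho^{\gamma/2})$. By (A.10),
$$\mathcal T_u(\hat t)=\hat t-\hat Qu(\hat t)+O(\rho^{1+\gamma/2}).$$
If $c_*$ is a small enough constant, $\mathcal T_u$ is therefore a contraction of the ball $|t-\hat t|\le\rho/2$ into itself.

Its fixed point $t(u)$ is the uniform limit of the iterates started at $\hat t$, so it is holomorphic in $u$. It also satisfies $|t(u)-\mathcal T_u(\hat t)|\le C\rho^{1+\gamma/2}$. Hence
$$R(u)=\iota'\{t(u)-\hat t+\hat Qu(\hat t)\}$$
is holomorphic and bounded by $C\rho^{1+\gamma/2}$ on $\|u\|<c_*$. Cauchy's estimates and the polarization inequality (Mujica, 1986) give the expansion
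$$R(u)=\sum_{l\ge0}R_l(u,\dots,u),\qquad\|R_l\|\le C\rho^{1+\gamma/2}(e/c_*)^l,\tag{A.11}$$
where each $R_l$ is a symmetric $l$-linear form that depends only on the pilot.

*Step 4: estimating the functional.* Split the second sample into $\ell=\lceil2s\log n\rceil$ groups of size $\lfloor b/\ell\rfloor$. Let $u_j$ be the mean of $f^\omega(X_i,\cdot)$ over group $j$, minus $\hat F$. Define
$$\tilde R=\operatorname{Re}\sum_{l=0}^\ell R_l(u_1,\dots,u_l),$$
and let $\hat R$ be $\tilde R$ clipped at $\pm n^{-1/2-\gamma/6}$.

Condition on a pilot in the event of Step 2. The $u_j$ are independent, with mean $u_P=E_Pf^\omega(X,\cdot)-\hat F$. If $M$ is large, then $|\hat t-t_0|\le\rho/2$, and the Hölder bound of Step 1 gives
$$\|u_j\|\le C\rho^{-1}\{|u_j(t_0)|+|\nabla u_j(t_0)|\}+C\rho^{\gamma/2}.$$
Let $p=\lceil30s/\gamma\rceil$. The term in braces has $L^p$ norm at most $C\epsilon_n$, by Step 2 and the usual moment bound for averages of bounded variables. Since $\epsilon_n/\rho\le C/M$, we can now fix $M$ so that, for large $n$,
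$$\|u_P\|\le(E\|u_j\|^p)^{1/p}\le c_*/(2e).$$

The value $R(u_P)$ is real, because $\mathcal T_{u_P}$ maps real points to real points. By independence and (A.11), for large $n$,
$$|E\tilde R-R(u_P)|\le2^{-\ell}\le n^{-s},\qquad(E|\tilde R|^p)^{1/p}\le C\rho^{1+\gamma/2}\le n^{-1/2-\gamma/5}.$$
Clipping changes the mean by at most $n^{-p\gamma/30}\le n^{-s}$. Thus $E\hat R=R(u_P)+O(n^{-s})$.

*Step 5: conclusion.* Define
$$\xi(x)=\iota'\hat t-\vartheta_0-\iota'\hat Q\{f^\omega(x,\hat t)-\hat F(\hat t)\}.$$
This function is bounded by a known constant. By Step 2 and (A.9), $\sup_x|\xi(x)-\psi_P(x)|\to0$ under $H_0$. By the definition of $R$,
$$E\xi(X)+R(u_P)=\iota'\{t(u_P)-t_0\}.$$
Since $\Gamma(F_P(t_0))=0$, (A.9) gives $|\mathcal T_{u_P}(t_0)-t_0|\le C\omega^{-r}$. The contraction property then gives
$$|t(u_P)-t_0|\le C\omega^{-r}=O\big((b\log n)^{-r/2}\big).$$
Together with Step 4, this proves the lemma. ∎
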